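# A Logarithmic Gap between Linear and Semidefinite Optimization for the Large-Update Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng, Roos and Terlaky proved identical iteration bounds for self-regular interior point methods in linear optimization (LO) and semidefinite optimization (SDO). For the standard large-update primal-dual Newton method their bound is $\mathcal O(n)$ steps per barrier update, and they asked whether it can be improved. We show that it can for LO and cannot for SDO. The method is started on the central path, the update factor is fixed, and the proximity threshold is at most a small multiple of $n$.

For LO, an explicit step size gives $\mathcal O(n/\log n)$ steps per update, hence $\mathcal O\left(\frac{n}{\log n}\log\frac n\varepsilon\right)$ in total. An example shows that $n/\log n$ is optimal among all step size rules that satisfy an Armijo condition outside a large neighborhood of the central path. For SDO, an example with two constraints requires $\Omega(n)$ steps per update for every choice of damping factors in $(0,1]$.

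**Keywords:** Linear Optimization, Semidefinite Optimization, Primal-Dual Newton Method, Self-Regularity, Lower Bounds.

**AMS Subject Classification:** 90C05, 90C22, 90C51

## 1 Introduction

Our subject is the worst-case behavior of large-update interior point methods. Consider the LO problem and its dual

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $x,s\in\Re^n$, $A$ has full row rank, and both problems are strictly feasible. The $\mu$-center is the feasible pair with $xs=\mu e$. Here $e$ is the all-one vector and operations on vectors are coordinatewise. The Newton direction towards the $\mu$-center solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs. \tag{1}$$

Put

$$w=\frac{xs}{\mu},\quad v=\sqrt w,\quad \bar w=\frac{e^Tw}{n},\quad \Psi=\frac12\sum_{i=1}^n(w_i-1-\log w_i),\quad \sigma=\|v-v^{-1}\|.$$

We study the following method.

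> **Large-Update Newton Method**
>
> Start at the $\mu$-center with $\mu=1$.
>
> While $n\mu\ge\varepsilon$, perform an *outer iteration*:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi\ge\tau$, perform a *step*: solve (1), choose a strictly feasible step size $\alpha>0$, and add $\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.

A central starting point is available through self-dual embedding [12]. Throughout the paper $\theta\in(0,1)$ is fixed, $0<\varepsilon\le1$, and

$$1\le\tau\le\frac n2(\bar R-1-\log\bar R),\qquad\text{where } R=\frac1{1-\theta},\quad \bar R=\frac{1+R}2. \tag{2}$$

The classical bound for this method is $\mathcal O(n)$ steps per outer iteration, or $\mathcal O(n\log\frac n\varepsilon)$ in total [7, 12]. This is still the bound quoted for classical long-step methods in recent work [8]. Better bounds for large updates have come from changing the direction [1, 6, 11].

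In particular, Peng, Roos and Terlaky [11] obtained $\mathcal O(n^{(q+1)/(2q)})$ steps per update, for both LO and SDO, from a self-regular proximity of barrier degree $q$. The method above is their case $\Upsilon_{1,1}$, with $q=1$. In their concluding remarks they suggest that a new analysis might improve its bound as well.

The published lower bounds that we know do not decide this question. For a constant reduction of the duality gap, Todd and Ye [13] obtained $\Omega(n^{1/3})$ iterations for a class of long-step methods. Redundant Klee–Minty cubes give bounds approaching $\sqrt n$ [5, 10]. The exponential bound of [2] involves an extremely large range of $\mu$.

We prove three results.

- For LO, a suitable step size reduces the cost of an outer iteration to $\mathcal O(n/\log n)$ (Theorem 2.5).
- For LO, no *safeguarded* step size rule, as defined below, has a better bound per outer iteration (Theorem 3.4).
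- For SDO, every outer iteration can cost $\Omega(n)$ steps, whichever damping factors in $(0,1]$ are used (Theorem 4.1).

**Definition 1.1** *Fix $\kappa\ge1$. A step is safeguarded if it starts at a point with $\sigma^2\le\kappa n$, or if it decreases $\Psi$ by at least $\alpha\sigma^2/\kappa$.*

The slope of $\Psi$ along (1) is $-\sigma^2/2$, so the second alternative is an Armijo condition. For a suitable $\kappa$, the definition covers Armijo backtracking, both step sizes of [11, Theorem 3.13], and our new step size. Inside the large neighborhood $\sigma^2\le\kappa n$ it imposes no restriction.

The reason for the gap is as follows. Steps of size $K/\sigma^2$ can keep only $\mathcal O(K)$ of the products $w_i$ small. In LO, a Bézout count shows that $\Omega(\log n)$ small products are needed to obstruct such steps persistently. In SDO, a single $2\times2$ block suffices.

Several ingredients have antecedents. Bézout's theorem was applied to central paths in [4]. Our LO example uses repeated folding, like the polyhedral approximation of Ben-Tal and Nemirovski [3], and its equations resemble Murty's triangular complementarity problem [9]. Repeating constraints to steer the central path is the device of [5]. Sum and difference coordinates linked by an orthogonal matrix appear in [8] and in the smoothing methods cited there.

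Sections 2, 3 and 4 treat the three results in turn, and Section 5 contains concluding remarks. The longer technical proofs are in the appendix.

As to notation, a superscript $+$ marks a value after a step, and $(t)_+=\max(t,0)$. The symbol $\tilde{\mathcal O}$ hides powers of $\log n$. Implied constants depend only on parameters declared fixed, and $n$ is assumed large in terms of these.

## 2 A New Step Size for LO and Its Complexity

This section has two parts. We first define the step size and establish its invariants. We then count the steps.

### 2.1 The Step Size

The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal, and their sum is $v^{-1}-v$. Hence $\|d_x\|^2+\|d_s\|^2=\sigma^2$ and

$$w^+=(1-\alpha)w+\alpha e+\alpha^2d_xd_s,\qquad \sum_i(d_{x,i}d_{s,i})_+=\sum_i(-d_{x,i}d_{s,i})_+\le\frac{\sigma^2}4. \tag{3}$$

Elementary scalar inequalities and convexity give, for any index set $\mathcal I$,

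$$2\Psi\le\sigma^2,\qquad \sum_{i\in\mathcal I}w_i\le4\Psi+2|\mathcal I|,\qquad 2\Psi\ge n(\bar w-1-\log\bar w). \tag{4}$$

By (2) and (4), every outer iteration starts with $\Psi=\mathcal O(n)$ and ends with $\bar w<\bar R$.

The default step size of [11] for the present method is $1/(10\sigma^2)$. We lengthen it when no product is too small. With $\lambda=n^{-3/5}$, let

$$\alpha=\begin{cases}\dfrac{\log_2n}{10\sigma^2}&\text{if } w_{\min}\ge\lambda\text{ and }\Psi\ge n/\log n\quad(\text{a long step}),\\[3mm] \dfrac1{10\sigma^2}&\text{otherwise}\quad(\text{a short step}).\end{cases} \tag{5}$$

Put $K=\frac1{40}\log_2n$ and $\bar\alpha=(\log n)^2/n$. Every step has $\alpha\le1$ and $\alpha\sigma^2/4\le K$. If $\Psi\ge n/\log n$, then $\alpha\le\bar\alpha$.

**Lemma 2.1** *The step (5) is strictly feasible, and $\Psi^+\le\Psi-\alpha\sigma^2/4$.*

**Proof:** Since $\sigma\ge1$, we have $v_{\min}^{-1}\le1+\sigma\le2\sigma$. Thus a short step has $\alpha/w_{\min}\le2/5$ and $\alpha^2\sigma^2/w_{\min}\le1/25$. For a long step both quantities are $o(1)$.

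The vector of relative changes $\alpha(d_x/v,d_s/v)$ has squared norm at most $\alpha^2\sigma^2/w_{\min}$, so the step is strictly feasible. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get

$$2(\Psi^+-\Psi)\le-\alpha\sigma^2+\alpha^2\sigma^2/w_{\min}\le-\alpha\sigma^2/2.\qquad\Box$$

**Lemma 2.2** *Under rule (5), a short step satisfies $w_i^+\ge\min(w_i+\alpha/2,\,1/4)$ for all $i$. Moreover, all iterates satisfy*

$$\sum_i(1-w_i)_+\le K,\qquad w_{\min}\ge\lambda-K\bar\alpha\ge\lambda/2,\qquad \sigma^2=\mathcal O(n).$$

**Proof:** By (3), a short step has $w_i^+\ge(1-\alpha)w_i+\frac{39}{40}\alpha$, which gives the first claim. A long step has $w_i^+\ge\lambda-K\bar\alpha$. For either kind of step,

$$\sum_i(1-w_i^+)_+\le(1-\alpha)\sum_i(1-w_i)_++\alpha K.$$

Initially $w=e$, and updates of $\mu$ increase $w$. The first two bounds therefore follow by induction. In particular, at most $2K$ products are below $1/2$. Together with Lemma 2.1 and (4), this gives $\sigma^2\le e^Tw+2n+4K/\lambda=\mathcal O(n)$. $\Box$

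### 2.2 Complexity of the Algorithm

A *block* is a sequence of $B=\lceil n^{3/10}\rceil$ consecutive steps of one outer iteration, each starting with $\Psi\ge n/\log n$. We number its steps $k=0,\dots,B-1$. The main estimate says that, on average over a block, the direction is small at coordinates with very small products.

**Lemma 2.3** *If $w_i^0\le3\lambda$ at the start of a block, then*

$$\sum_{k=0}^{B-1}\alpha_k|d^k_{x,i}|=\tilde{\mathcal O}(n^{-1/4}).$$

**Proof:** See Appendix A.1. $\Box$

**Lemma 2.4** *A block contains $\tilde{\mathcal O}(n^{1/4})$ short steps.*

**Proof:** Call step $k$ *rough* if some $i$ satisfies $w_i^k\le2\lambda$ and $\alpha_k|d^k_{x,i}d^k_{s,i}|\ge1/2$.

By (3), a step of the block lowers $\min(w_i,1)$ by at most $K\bar\alpha$, and $BK\bar\alpha=o(\lambda)$. So such an index has $w_i^0\le3\lambda$, and there are at most $2K$ such indices. At a rough step the index also satisfies

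$$\alpha_k|d^k_{x,i}|\ge\frac1{2\sigma_k}=\Omega(n^{-1/2}).$$

By Lemma 2.3, the block has $\tilde{\mathcal O}(n^{1/4})$ rough steps.

In a long step that is not rough, products of size at most $2\lambda$ do not decrease, and the others stay above $\lambda$. The next step of the block is then long. Hence every run of short steps either begins the block or follows a rough step.

A short step in a block starts with $\lambda-K\bar\alpha\le w_{\min}<\lambda$. By Lemma 2.2 it raises $w_{\min}$ by $\Omega(1/n)$. Each run therefore has length $\tilde{\mathcal O}(1)$. $\Box$

**Theorem 2.5** *With the step size (5), each outer iteration on any LO problem takes $\mathcal O(n/\log n)$ steps. The total number of steps is*

$$\mathcal O\left(\frac n{\log n}\log\frac n\varepsilon\right).$$

**Proof:** Split the steps with $\Psi\ge n/\log n$ into blocks and a remainder of fewer than $B$ steps. By Lemma 2.4, at least half of the steps in each block are long. Each long step decreases $\Psi$ by at least $K$, so these steps number $\mathcal O(n/K)+B$.

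Every later step decreases $\Psi$ by at least $1/40$, so at most $40n/\log n$ steps remain. There are $\mathcal O(\log\frac n\varepsilon)$ outer iterations. $\Box$

## 3 A Matching Example for LO

We first construct a self-dual problem. We then estimate the change of a potential in one step, and finally deduce the lower bound.

### 3.1 The Problem

Fix $\beta\ge1$ and let $n$ be even. Put

$$J=\lceil(\beta+3)\log_2n\rceil,\qquad M=\frac n2-J,\qquad a_j=\sqrt n\,2^{-(j-1)/2}\quad(1\le j\le J+1).$$

Write $x=(\xi,\zeta)$ with $\xi,\zeta\in\Re^{n/2}$. The first $J$ pairs $(\xi_j,\zeta_j)$ are called *levels*, and the other $M$ pairs form the *bulk*. Define

$$h_j=\frac{\xi_j+\zeta_j}2,\qquad g_j=\frac{\xi_j-\zeta_j}2\qquad(1\le j\le J),$$

$$h_0=\sum_{i>J}\frac{\xi_i+\zeta_i}{2\sqrt M},\qquad g_0=g_{J+1}=\sum_{i>J}\frac{\xi_i-\zeta_i}{2\sqrt M}.$$

The constraints $Ax=b$ are

$$g_{j+1}=h_j-a_{j+1}\quad(0\le j\le J),\qquad \zeta_{J+1}=\dots=\zeta_{n/2}. \tag{6}$$

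Let $\Pi(\xi,\zeta)=(\zeta,\xi)$, and take $c=\Pi\bar x$ for any solution $\bar x$ of (6).

The null space $\mathcal L$ of $A$ is given by $\xi-\zeta=Q(\xi+\zeta)$. Here $Q$ cyclically permutes $J+1$ orthonormal vectors and fixes their orthogonal complement. Since $Q$ is orthogonal, $x^T\Pi x'=0$ for $x,x'\in\mathcal L$. As $\dim\mathcal L=n/2$, we get $\mathcal L^\perp=\Pi\mathcal L$. Thus $s$ is a feasible dual slack exactly when $\Pi s$ is primal feasible.

When studying a given value of $\mu$, we divide $x$, $s$ and all $a_j$ by $\sqrt\mu$. This preserves (6) and makes $\mu=1$. Put

$$w_j=h_j^2-g_j^2\quad(0\le j\le J),\qquad W=\sum_{j=1}^Jw_j,\qquad \chi_j=(\sqrt{w_j}-a_j)_+\quad(1\le j\le J).$$

When $s=\Pi x$, the numbers $w_1,\dots,w_J$ agree with the earlier notation.

For $\Gamma\ge0$, the triangle inequality in the plane gives

$$\sqrt{(a_j+\Gamma)^2+w_j}\le\sqrt2a_j+\sqrt{\Gamma^2+\chi_j^2}. \tag{7}$$

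Since $\sqrt2a_j=2a_{j+1}$ and $h_j>0$, it follows that

$$|g_j|\le a_j+\Gamma\quad\Longrightarrow\quad|g_{j+1}|\le a_{j+1}+\sqrt{\Gamma^2+\chi_j^2}. \tag{8}$$

**Lemma 3.1** *The problem and its dual are strictly feasible. At every iterate $s=\Pi x$ and all bulk pairs are equal, so $x^Ts=2(w_0+W)$. If moreover $x^Ts\le2a_1^2$, then*

$$|g_1|\le a_1,\qquad |g_0|\le a_{J+1}+\sqrt W.$$

**Proof:** Take $\mu=1$ and $g_0\in[-\sqrt n,\sqrt n]$. Set $h_0=\sqrt{g_0^2+M}$, and use (6) with $h_j=\sqrt{g_j^2+1}$ to compute $g_1,\dots,g_{J+1}$. Then $|g_1|\le a_1$, and (8) gives $|g_{J+1}|\le a_{J+1}+\sqrt J\le\sqrt n$. The continuous map $g_0\mapsto g_{J+1}$ therefore has a fixed point. With equal bulk pairs and $s=\Pi x$, it yields the $1$-center.

The problem and this center are invariant under permutations of the bulk pairs and under $(x,s)\mapsto(\Pi s,\Pi x)$. The solution of (1) is unique, so all iterates have the same symmetries.

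Let $\Gamma=(h_0-2a_1)_+$. By (8), $|g_0|\le a_{J+1}+\Gamma+\sqrt W$. If $\Gamma>0$, then $h_0\le\sqrt{w_0}+|g_0|$ gives

$$2a_1\le\sqrt{w_0}+\sqrt W+a_{J+1}\le\sqrt2a_1+a_{J+1},$$

which is false. So $\Gamma=0$, and both bounds follow. $\Box$

### 3.2 Estimate of a Potential after a Step

For one step, let $\delta_j=g_j^+-g_j$. By (6), $h_j^+-h_j=\delta_{j+1}$. Put

$$r_0=\alpha(M-w_0),\qquad r_j=\alpha(1-w_j)\ \ (j\ge1),\qquad t_j=\frac{g_j}{h_j}\in(-1,1),\qquad f_j=\frac{r_j}{2h_j}.$$

The last equation of (1) becomes $2(h_j\delta_{j+1}-g_j\delta_j)=r_j$. Hence, for $0\le j\le J$,

$$\delta_{j+1}=t_j\delta_j+f_j,\qquad w_j^+=w_j+r_j+\delta_{j+1}^2-\delta_j^2. \tag{9}$$

Summing over $j=1,\dots,l$ shows that these levels lose $\delta_1^2$ and regain $\delta_{l+1}^2$. To control the amount regained, we use the function

$$\phi_a(w)=(w-a\sqrt w)_+,\qquad w\ge0.$$

It is convex, nondecreasing and 1-Lipschitz, and its slope is at least $1/2$ where it is positive. Also $(\sqrt w-a)_+^2\le\phi_a(w)\le w$.

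**Lemma 3.2** *For $a>0$, $w\ge0$ and $z\in[0,1]$,*

$$\phi_{\sqrt2a}\left((1-z)\frac{a^2}4+z(a^2+w)\right)+\phi_a\big((1-z)w\big)\le\phi_a(w)-\frac1{40}\min\left\{(\sqrt w-a)_+^2,\ za^2\right\}.$$

**Proof:** See Appendix A.2. $\Box$

Call level $j$ *pinched* if $h_j<a_{j+1}/2$ before the step. Define

$$Z_l=\sum_{j=1}^l\big(w_j+240\,\phi_{a_j}(w_j)\big),\qquad G_l=(\delta_{l+1}^2-\delta_l^2)_+,$$

$$\Lambda_l=\sum_{j=1}^l|r_j|,\qquad \eta_l=\sum_{1\le j\le l,\ j\text{ not pinched}}|f_j|.$$

**Lemma 3.3** *There is an absolute constant $C$ such that every strictly feasible step with $|g_1|,|g_1^+|\le a_1$ satisfies*

$$Z_l^+\le Z_l-\delta_1^2+C(\Lambda_l+\eta_l^2+a_l^2+G_l),\qquad 2\le l\le J.$$

**Proof:** See Appendix A.2. $\Box$

### 3.3 The Lower Bound

**Theorem 3.4** *Fix $\kappa,\beta\ge1$, and run the method on the problem of Section 3.1 with any safeguarded step sizes.*

*(i) The first outer iteration takes $\Omega(n/\log n)$ steps.*

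*(ii) If $\tau\le\beta\log n$, the same holds for every outer iteration with $\mu\ge n^{-\beta}$. For $\varepsilon\ge n^{1-\beta}$, the total number of steps is then $\Omega\left(\frac n{\log n}\log\frac n\varepsilon\right)$.*

**Proof:** Consider one of these outer iterations. After scaling, $a_1^2\ge Rn$ and $a_{J+1}^2\le n^{-2}$. At its start,

$$\bar w=R+o(1),\qquad W=\mathcal O(\log n).$$

This is immediate in case (i), and follows from (4) in case (ii).

We may assume that the outer iteration takes at most $n/\log n$ steps. Follow it until $\bar w$ reaches $\bar R$ or $n\sum_k\alpha_k^2$ reaches $(\log n)^2$, shortening the last step to stop exactly there. Let $N$ be the number of steps followed. Since $\bar w^+=\bar w-\alpha(\bar w-1)$, we have $\sum_k\alpha_k\le2$. Lemma 3.1 applies throughout.

*Use of the safeguard.* Suppose that $W\le\sqrt n$ at the current iterate. Then the bulk products $w_0/M$ are at least $1$. We claim that

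$$\alpha\sigma^2=\mathcal O(\alpha n+\log n). \tag{10}$$

This is clear if $\sigma^2\le\kappa n$. Otherwise, the arithmetic-geometric mean inequality and (1) give $\sqrt{w_i^+/w_i}\le1+\alpha/(2w_i)$ for each of the $n$ products. Hence

$$\frac{\alpha\sigma^2}\kappa\le\Psi-\Psi^+\le\sum_{i=1}^n\log\left(1+\frac\alpha{2w_i}\right)+\mathcal O(\alpha n).$$

The bulk contributes $\mathcal O(\alpha n)$. For the other $2J$ terms, use $\log(1+t)\le\log\kappa+t/\kappa$ and $\sum1/w_i\le\sigma^2+4J$. They contribute at most $\alpha\sigma^2/(2\kappa)+\mathcal O(\alpha J+J)$. This proves (10), which remains true when $\alpha$ is shortened.

Since $G_j=\alpha^2(\Delta\xi_j\Delta\zeta_j)_+$, relations (3) and (10) give

$$\sum_{j=1}^JG_j=\mathcal O(\alpha^2n+\alpha\log n). \tag{11}$$

By (9), $W^+\le W+\alpha J+\sum_jG_j$. Induction and the stopping rule now show that $W=\mathcal O((\log n)^2)$ throughout. So (11) holds for all $N$ steps.

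*The bulk.* We have $w_0-M=\Omega(n)$, $|g_0|=\mathcal O(\log n)$ and $h_0=\Theta(\sqrt n)$. Therefore $f_0^2=\Omega(\alpha^2n)$ and $t_0^2=\tilde{\mathcal O}(1/n)$. Also $\delta_0^2=\delta_{J+1}^2\le\delta_1^2+\sum_jG_j$. From $f_0=\delta_1-t_0\delta_0$ and (11) we obtain a constant $c_1>0$ with

$$\delta_1^2\ge2c_1\alpha^2n-\alpha. \tag{12}$$

*Averaging over levels.* Let $Z$ be the average of $Z_l$ over the levels satisfying

$$\sqrt{\log n}\le na_l^2\le(\log n)^2.$$

The number of these levels tends to infinity with $n$. By (11), the average of $G_l$ over them is $o(\alpha^2n+\alpha\log n)$. For each of them, $\Lambda_l\le\alpha(J+Z_l)$ and

$$\eta_l\le\alpha\sum_{j=1}^l\left(\frac1{a_{j+1}}+\frac{\sqrt{w_j}}2\right)=o(\alpha\sqrt n).$$

Lemma 3.3 and (12) therefore give a constant $c_2$ with

$$Z^+\le(1+c_2\alpha)Z-c_1\alpha^2n+c_2\left(\alpha\log n+\frac{(\log n)^2}n\right).$$

Initially $Z=\mathcal O(\log n)$, and always $Z\ge0$. Iterating the inequality, with $\sum_k\alpha_k\le2$ and $N\le n/\log n$, yields

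$$n\sum_k\alpha_k^2=\mathcal O(\log n).$$

So we stopped because $\bar w$ reached $\bar R$. This requires $\sum_k\alpha_k\ge\frac12-o(1)$. By the Cauchy–Schwarz inequality,

$$N\ge\frac{(\sum_k\alpha_k)^2}{\sum_k\alpha_k^2}=\Omega\left(\frac n{\log n}\right).$$

Finally, $\Omega(\log\frac n\varepsilon)$ outer iterations have $\mu\ge\varepsilon/n$, which gives the total in (ii). $\Box$

## 4 A Lower Bound for Semidefinite Optimization

In this section we show that Theorem 2.5 has no SDO analogue. Now $X$ and $S$ are symmetric matrices of order $n$, and $w$ is the vector of eigenvalues of $XS/\mu$. As in [11, Section 4], the method uses the Nesterov–Todd direction. In the scaled space of that paper, this is the unique feasible direction with $D_X+D_S=V^{-1}-V$.

Let $a=\sqrt{2/(n-2)}$, and consider

$$\min\Big\{X_{11}:\ X_{22}=1,\quad 2X_{12}+a\sum_{i\ge3}X_{ii}=0,\quad X\succeq0\Big\}. \tag{13}$$

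**Theorem 4.1** *On problem (13), with any strictly feasible step sizes in $(0,1]$, every outer iteration takes $\Omega(n)$ steps. The total number of steps is $\Omega(n\log\frac n\varepsilon)$.*

**Proof:** For $u>0$ and $\omega=z-u^2>0$, the matrices

$$X=\begin{pmatrix}z&-u\\-u&1\end{pmatrix}\oplus auI_{n-2},\qquad S=\begin{pmatrix}1&u\\u&z\end{pmatrix}\oplus auI_{n-2}$$

form a strictly feasible primal-dual pair, and $XS=\omega I_2\oplus a^2u^2I_{n-2}$. This family contains the central path. Define a direction within the family by

$$\Delta z-2u\Delta u=\mu-\omega,\qquad 2a^2u\Delta u=\mu-a^2u^2.$$

It satisfies $\Delta X\,S+X\Delta S=\mu I-XS$, which after scaling reads $D_XV+VD_S=I-V^2$. Adding the transpose and solving the resulting Lyapunov equation gives $D_X+D_S=V^{-1}-V$. So this is the Nesterov–Todd direction, and the iterates stay in the family.

Put $\bar\mu=\mathbf{Tr}(XS)/n=2z/n$. Then

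$$\bar\mu^+=(1-\alpha)\bar\mu+\alpha\mu,\qquad \omega^+=(1-\alpha)\omega+\alpha\mu-(u^+-u)^2. \tag{14}$$

Since $\alpha\le1$, induction gives $\bar\mu\ge\mu$ and $\omega\le\bar\mu$ throughout. Hence

$$(n/2-1)\bar\mu\le u^2\le n\bar\mu/2.$$

Each outer iteration starts with $R\mu\le\bar\mu\le R\bar R\mu$. Follow it until $\bar\mu=\bar R\mu$, shortening the last step, and let $N$ be the number of steps followed. The first relation in (14) gives $\sum_k\alpha_k=\mathcal O(1)$. Because $\omega$ stays positive, the second gives

$$\sum_k(u_{k+1}-u_k)^2=\mathcal O(\mu).$$

Meanwhile $u$ falls from at least $\sqrt{(n/2-1)R\mu}$ to at most $\sqrt{n\bar R\mu/2}$, a decrease of $\Omega(\sqrt{n\mu})$. The Cauchy–Schwarz inequality gives $N=\Omega(n)$. $\Box$

**Remark 4.2** *The direction above solves the unsymmetrized Newton equation. The theorem therefore holds for any other symmetrization of that equation that determines a unique direction.*

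## 5 Concluding Remarks

For the standard large-update Newton method with the best safeguarded step sizes, the worst-case cost of an LO update has order $n/\log n$. For SDO with damping factors in $(0,1]$, Theorem 4.1 matches the bound of [11, Theorem 4.14], and the order is $n$. An analysis that treats both problem classes identically cannot be sharp for LO. The improvement is asymptotic, and we do not propose (5) for practical use.

Two restrictions remain in the LO lower bound. First, it does not cover steps that violate the safeguard, which an unmodified exact line search may take. Second, we have matched the factor $\log\frac n\varepsilon$ only for $\tau=\mathcal O(\log n)$ and inverse polynomial accuracy. We do not know whether either restriction can be removed.

## References

[1] W. Ai and S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optimization*, 16:400–417, 2005.

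[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Applied Algebra and Geometry*, 2:140–178, 2018.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[4] J.-P. Dedieu, G. Malajovich and M. Shub. On the curvature of the central path of linear programming theory. *Foundations of Computational Mathematics*, 5:145–171, 2005.

[5] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

[6] P. Hung and Y. Ye. An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods. *SIAM J. Optimization*, 6:570–586, 1996.

[7] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial. Primal-dual algorithms for linear programming based on the logarithmic barrier method. *J. Optimization Theory and Applications*, 83:1–26, 1994.

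[8] S. Jiang, R. Kyng and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[9] K.G. Murty. Computational complexity of complementary pivot methods. *Mathematical Programming Study*, 7:61–73, 1978.

[10] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes. Optimization Online, 2014.

[11] J. Peng, C. Roos and T. Terlaky. Self-regular proximities and new search directions for linear and semidefinite optimization. AdvOl-Report 2000/1, McMaster University, 2000.

[12] C. Roos, T. Terlaky and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization*. Wiley, 1997.

[13] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.

## 6 Appendix

Appendix A.1 completes Section 2, and Appendix A.2 completes Section 3.

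### 6.1 Appendix A.1

**Proof of Lemma 2.3:** We compare the iterates of the block with an algebraic curve of low degree. Put $\gamma=n^{-1/10}$ and $t_k=\sum_{j<k}\alpha_j$. Then

$$\lambda=\gamma^6,\qquad\sigma_k=\mathcal O(\gamma^{-5}),\qquad\alpha_k=\tilde{\mathcal O}(\gamma^{10}),\qquad t_B=\tilde{\mathcal O}(\gamma^7).$$

By a diagonal scaling that leaves $v$, $d_x$ and $d_s$ unchanged, assume $\mu=1$ and $x^0=s^0=v^0$. Let $\mathcal L=\ker A$ and $\rho^k=\sqrt{x^k/s^k}$. Then $\Delta x^k=\rho^kd_x^k$ and $\Delta s^k=d_s^k/\rho^k$. Moreover, $d_x^k$ is the orthogonal projection of $d_x^k+d_s^k$ onto $(\rho^k)^{-1}\mathcal L$.

Let $F=\{j:w_j^0<1/2\}$, and let $H$ be its complement. By Lemma 2.2, $|F|\le2K$, so

$$2^{|F|}\le n^{1/20}.$$

Define $r$ by $r_H=(1/v^0-v^0)_H$ and $r_F=0$. Then $\|r\|=\mathcal O(\gamma^{-5})$.

*Step 1: motion within the block.* As long as $\rho_j^k\in[1/2,2]$ for $j\in H$, a step moves each of $x_H$ and $s_H$ by at most $2\alpha_k\sigma_k$. These amounts sum to $\tilde{\mathcal O}(\gamma^2)$, while $v_j^0\ge1/\sqrt2$ on $H$. By induction the condition on $\rho^k$ persists, and

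$$\|(\rho^k-e)_H\|_\infty+\|(v^k-v^0)_H\|=\tilde{\mathcal O}(\gamma^2).$$

For $j\in F$, (3) gives $|w_j^{k+1}-w_j^k|\le\alpha_k(1+K)$ as long as $w_j^k\le1$. Hence $|w_j^k-w_j^0|=\tilde{\mathcal O}(\gamma^7)$. Since $w_{\min}\ge\gamma^6/2$,

$$\|(v^k-v^0)_F\|=\tilde{\mathcal O}(\gamma^4). \tag{15}$$

The function $1/t-t$ is Lipschitz on $t\ge1/2$, and $1/v_j^k=\mathcal O(\gamma^{-3})$ on $F$. Therefore

$$\|d_x^k+d_s^k-r\|=\tilde{\mathcal O}(\gamma^{-3}). \tag{16}$$

On $H$, replacing $d_x^k+d_s^k$ by $\Delta x^k+\Delta s^k$ causes an error $\tilde{\mathcal O}(\gamma^2\sigma_k)=\tilde{\mathcal O}(\gamma^{-3})$. Summing over the steps gives

$$\|(x^k+s^k-2v^0-tr)_H\|=\tilde{\mathcal O}(\gamma^4),\qquad t\in[t_k,t_{k+1}]. \tag{17}$$

*Step 2: the curve.* Let $\xi(t)$ minimize

$$(v^0)^T\xi+\tfrac12\|(\xi-2v^0-tr)_H\|^2-\sum_{j\in F}w_j^0\log\xi_j$$

over $\xi\in v^0+\mathcal L$ with $\xi_F>0$. The sublevel sets are compact and the Hessian is positive definite. So $\xi(t)$ exists, is unique, and is smooth in $t$. The optimality conditions give $\zeta(t)\in v^0+\mathcal L^\perp$ with

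$$(\xi+\zeta)_H=(2v^0+tr)_H,\qquad\xi_j\zeta_j=w_j^0\quad(j\in F). \tag{18}$$

Let $\hat\rho(t)$ equal $1$ on $H$ and $\sqrt{\xi/\zeta}$ on $F$. Differentiating (18) gives $\xi'/\hat\rho+\hat\rho\zeta'=r$. Thus $\xi'/\hat\rho$ is the orthogonal projection of $r$ onto $\hat\rho^{-1}\mathcal L$. In particular, the linearization of (18) determines the changes of $\xi$ and $\zeta$ uniquely from the change of $t$.

*Step 3: the iterates are close to the curve.* Let $t\in[t_k,t_{k+1}]$. The products $(x_j^k-\xi_j)(s_j^k-\zeta_j)$ sum to zero. By (17) and (18), those with $j\in H$ sum to at most $\tilde{\mathcal O}(\gamma^8)$. For $j\in F$ the product equals

$$(v_j^k-v_j^0)^2-v_j^kv_j^0\left(\frac{\rho_j^k}{\hat\rho_j}+\frac{\hat\rho_j}{\rho_j^k}-2\right).$$

Now use (15), the bound $v_j^kv_j^0\ge\gamma^6/2$, and the inequality $z+1/z-2\ge(\log z)^2$. Together with Step 1 on $H$, these give

$$\|\log(\rho^k/\hat\rho(t))\|_\infty=\tilde{\mathcal O}(\gamma). \tag{19}$$

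Let $P$ and $\hat P$ be the orthogonal projections onto $(\rho^k)^{-1}\mathcal L$ and $\hat\rho^{-1}\mathcal L$. By (19), a unit vector in either subspace is within $\tilde{\mathcal O}(\gamma)$ of the other. The identity $P-\hat P=P(I-\hat P)-(I-P)\hat P$ then gives $\|P-\hat P\|=\tilde{\mathcal O}(\gamma)$ in operator norm. With (16), we obtain for $i\in F$

$$|d^k_{x,i}|\le v_i^0\frac{|\xi_i'(t)|}{\xi_i(t)}+\tilde{\mathcal O}(\gamma^{-4}). \tag{20}$$

*Step 4: variation along the curve.* From $(x^k-v^0)^T(s^k-v^0)=0$ we get $(v^0)^T(x^k+s^k)=\mathcal O(n)$. As all products are at least $\lambda/2$, this implies $|\log\rho_i^k|=\mathcal O(\log n)$. By (19), $|\log\xi_i(t)|=\mathcal O(\log n)$ on $[0,t_B]$ for $i\in F$.

Fix $i\in F$ and a value $z>0$. The vectors $\xi-v^0$ and $\zeta-v^0$ are the projections of $u=\xi+\zeta-2v^0$ onto $\mathcal L$ and $\mathcal L^\perp$, and $u_H=tr_H$. So (18) together with $\xi_i=z$ is a system of $|F|$ equations of degree at most two and one linear equation, in the $|F|+1$ unknowns $(u_F,t)$.

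At a point of the curve with $\xi_i'(t)\ne0$, the Jacobian of this system is nonsingular. Indeed, by Step 2 a kernel vector is a multiple of the tangent to the curve, and the last equation forces this multiple to vanish.

Bézout's theorem bounds the number of nonsingular solutions of a square polynomial system by the product of the degrees. Thus $\xi_i$ takes each value with nonzero derivative at most $2^{|F|}$ times. Changing variables on the intervals where $\xi_i'\ne0$ gives

$$\int_0^{t_B}\frac{|\xi_i'(t)|}{\xi_i(t)}\,dt=\mathcal O(2^{|F|}\log n).$$

If $w_i^0\le3\lambda$, then $i\in F$ and $v_i^0=\mathcal O(\gamma^3)$. Integrating (20) over $[0,t_B]$ yields

$$\sum_k\alpha_k|d^k_{x,i}|=\tilde{\mathcal O}(2^{|F|}\gamma^3)=\tilde{\mathcal O}(n^{-1/4}).\qquad\Box$$

### 6.2 Appendix A.2

**Proof of Lemma 3.2:** By homogeneity take $a=1$, and denote the left side by $T(z)$. The function $T$ is convex and nonnegative, and $T(0)=\phi_1(w)$. If $w\le1$, both sides vanish.

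Otherwise put $v=\sqrt w$ and $\chi=v-1$. Then

$$T(0)-T(1)=\sqrt{2(1+v^2)}-(1+v)\ge\frac{\chi^2}{4v}.$$

If $v\ge\sqrt2$, this is at least $1/40$, and convexity gives $T(z)\le T(0)-z/40$.

If $1<v<\sqrt2$, put $z_0=1-1/w<1/2$. Then $T(z_0)=0$, $z_0\le2\chi$ and $T(0)\ge\chi$. For $z\le z_0$, convexity gives $T(z)\le T(0)-z/2$. For $z\ge z_0$, it gives $T(z)\le T(1)\le T(0)-\chi^2/6$. $\Box$

**Proof of Lemma 3.3:** If level $j-1$ is pinched, then $-a_j<g_j<-a_j/2$, so level $j$ is not pinched. In this situation we call $j$ a *successor*.

We first treat the case where $l$ is not pinched, and prove the inequality without the term $G_l$. This part also holds for $l=1$. Write $\Lambda=\Lambda_l$, $\eta=\eta_l$, $\phi_j=\phi_{a_j}(w_j)$ and $u_j=\min(1,|\delta_j|/h_j)$.

*Step 1: the loss at each level.* By (9), $\delta_{j+1}^2-t_j^2\delta_j^2=f_j(2\delta_{j+1}-f_j)$. Since $1-t_j^2=w_j/h_j^2$, we get

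$$w_j^+\le(1-u_j^2)w_j+|r_j|+2|f_j\delta_{j+1}|. \tag{21}$$

If $j$ is neither pinched nor a successor, put $\ell_j=\frac12\min(\chi_j^2,u_j^2w_j)$. The properties of $\phi_a$ and (21) give

$$\phi_j^+\le\phi_j-\ell_j+|r_j|+2|f_j\delta_{j+1}|. \tag{22}$$

Now let $j$ be a successor. Feasibility gives $\delta_j>-h_{j-1}>-h_j$ and

$$0<h_j^+-g_j^+=(1-t_j)(h_j-\delta_j)+f_j.$$

Since $t_j<0$, it follows that

$$|\delta_j|\le u_jh_j+|f_j|. \tag{23}$$

We have $w_{j-1}\le h_{j-1}^2\le a_j^2/4$. Also $h_{j-1}^2+g_j^2\le a_j^2$, because $h_{j-1}+|g_j|=a_j$. Hence (9) and (23) give

$$w_{j-1}^+\le(1-u_j^2)\frac{a_j^2}4+u_j^2(a_j^2+w_j)+|r_{j-1}|+|r_j|+f_j^2.$$

Put $\ell_j=\frac1{40}\min(\chi_j^2,u_j^2a_j^2)$. Lemma 3.2 with $z=u_j^2$, together with (21), yields

$$\phi_{j-1}^++\phi_j^+\le\phi_j-\ell_j+|r_{j-1}|+2|r_j|+f_j^2+2|f_j\delta_{j+1}|. \tag{24}$$

Let $\ell$ be the sum of $\ell_j$ over the unpinched levels $j\le l$.

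*Step 2: the losses bound the displacements.* We claim that every unpinched $j\le l$ satisfies

$$|\delta_{j+1}|\le\sqrt2a_j+2\eta+\sqrt{40\ell}. \tag{25}$$

Let $i_0,\dots,j$ be the longest run of unpinched levels ending at $j$, and put $\Gamma^2=\sum_{i=i_0}^j\chi_i^2$. Either $i_0=1$ or $i_0$ is a successor. In both cases

$$|g_{i_0}|\le a_{i_0},\qquad g_{i_0}g_{i_0}^+\le|g_{i_0}|a_{i_0}.$$

For a successor, the second inequality follows from $g_{i_0}<0$ and $g_{i_0}^+>-a_{i_0}$.

By (7) and (8), $h_i\le\sqrt2a_i+\Gamma$ along the run. For the new point, (9) gives

$$h_i^+=\frac{g_ig_i^++w_i}{h_i}+f_i.$$

If $g_ig_i^+\le|g_i|z$, the Cauchy–Schwarz inequality bounds this by $\sqrt{z^2+w_i}+|f_i|$. Apply this with $z=a_{i_0}$ at the first level of the run and $z=|g_i^+|$ at the others. Induction with (7) gives $h_j^+\le\sqrt2a_j+\Gamma+\eta$.

Since $|\delta_{j+1}|\le\max(h_j,h_j^+)$, the number

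$$D=|\delta_{j+1}|-\sqrt2a_j-2\eta$$

is at most $\Gamma$. We may assume $D>0$. For every $i$ in the run, (9) gives

$$|t_i\delta_i|\ge|\delta_{j+1}|-\eta\ge D+\eta.$$

If $i$ is a successor, (23) then implies $u_ia_i\ge D$. If $i$ is not a successor and $\chi_i>0$, then

$$\frac{\sqrt{w_i}}{h_i}\ge\frac{a_i+\chi_i}{\sqrt2(a_i+\Gamma)}\ge\frac{\chi_i}{\sqrt2\,\Gamma}.$$

As $|\delta_i|\ge D$ and $w_i\ge\chi_i^2$, this gives $u_i^2w_i\ge\chi_i^2D^2/(2\Gamma^2)$.

In all cases $\ell_i\ge\chi_i^2D^2/(40\Gamma^2)$. Summing over the run gives $\ell\ge D^2/40$, which is (25).

*Step 3: summation.* At an unpinched level, $|f_j|\le|r_j|/a_{j+1}$. By (25), the sum of $2|f_j\delta_{j+1}|$ over unpinched $j\le l$ is at most

$$4\Lambda+4\eta^2+2\eta\sqrt{40\ell}\le4\Lambda+84\eta^2+\ell/2.$$

Since $l$ is not pinched, (22) and (24) cover each level up to $l$ exactly once. Thus

$$\sum_{j=1}^l(\phi_j^+-\phi_j)\le-\ell/2+6\Lambda+85\eta^2.$$

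On the other hand, (9) and (25) give

$$\sum_{j=1}^l(w_j^+-w_j)\le\Lambda-\delta_1^2+6a_l^2+12\eta^2+120\ell.$$

Adding $240$ times the first inequality to the second eliminates $\ell$. This proves the lemma when $l$ is not pinched.

If $l$ is pinched, then $l-1$ is not, so the bound just proved applies to $Z_{l-1}$. By (9) and the Lipschitz property of $\phi_a$, the remaining term $Z_l-Z_{l-1}$ increases by at most $241(|r_l|+G_l)$. Since $a_{l-1}^2=2a_l^2$, the lemma follows. $\Box$
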